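# Disjoint Cliques Maximize the Number of Strict Equilibria in Congestion Games with Resource Reuse When the Degree Bound Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a congestion game with resource reuse (CG-RR), each user picks one of $R$ resources, and its payoff depends on how many of its interfering users make the same choice. Earlier studies ask whether such a game has a pure Nash equilibrium. In this paper we ask how many it can have. Suppose there are $N$ users, interference is symmetric, payoffs are non-increasing and possibly user-specific, and every interference set has at most $K$ members. Let $M(K)$ be the largest multinomial coefficient of order $K$ with $R$ parts. We show that for every $R\ge2$, and every $K$ sufficiently large in terms of $R$, there are at most $M(K)^{N/K}$ strict pure equilibria. This bound has no error term. It is attained whenever $K$ divides $N$, and only by networks made of disjoint cliques of size $K$. The inequality needs no largeness assumption when $K\le R$, when $R=2$ and $K$ is even, or when the resources are identical and $R$ divides $K$.

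## I. Introduction

In this paper we study the number of equilibria of the congestion games with resource reuse introduced by Liu, Ahmad and Wu [1]. Users are the nodes of an interference graph and resources are channels. A user is congested only by its neighbors. On a complete graph this is the classical singleton congestion game [2], [3].

The work on this model, including [1] and its sequel [4], concentrates on the existence of a pure Nash equilibrium (NE) and on the finite improvement property. The number of equilibria matters as well: its logarithm is the amount of information needed to specify which stable channel assignment a network has settled into.

There is an obvious way to create many equilibria. Divide the users into isolated cells of $K$ mutually interfering users. With suitable payoffs, each cell can spread its users evenly over the channels in $M(K)$ ways. It is not obvious that this is best. Overlapping interference sets impose more constraints. On the other hand, they leave the total load of a channel undetermined, and they allow a user to sit strictly below the congestion it would tolerate. We show that for a fixed number of channels and large $K$, overlap always loses (Theorem 1).

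Several related counts are known. A generic game with $R$ strategies per player has at most $R^{N-1}$ pure equilibria [5]. The feedback bound for fixed points of networks (see [6]) says here that a strict equilibrium is determined by its values outside an independent set. This gives a factor $R^{K-1}$ per $K$ users, whereas $M(K)$ has order $R^K K^{-(R-1)/2}$.

The closest earlier work we know is that of Hastings [7], who bounds the number of strict local optima of sparse MAX-2-SAT and Ising instances. His bounds allow weights, concern two choices per variable, and are tight up to a multiplicative factor in the degree. His examples also use disjoint copies of a dense instance. Our result is for unweighted interference, but it covers any fixed number of resources, is exact, and identifies the extremal graph. In this respect it resembles the Moon–Moser theorem [8] and the extremal theorems surveyed in [9]. Local optima on random graphs are studied in [10].

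Our proof reveals an equilibrium in random order. This device is due to Radhakrishnan [11] and to Paturi, Pudlák and Zane [12]. By itself it leaves a small error for every $K$ users. We remove the error by induction: in any game that reaches the bound, small groups of users must choose almost independently, and this forces an isolated cell.

Section II treats a single cell and Section III formulates the problem. Section IV proves the main theorem. Section V gives conditions under which $K$ need not be large, and Section VI concludes.

## II. A Review of the Classical Game

Throughout, $R\ge2$ is fixed and logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$ unless marked otherwise.

### A. Equilibria of a Single Cell

Suppose $k$ users each select one resource. User $i$ receives $g^i_r(n)$ from resource $r$ when $n$ users select it, where $g^i_r$ is non-increasing. An NE is *strict* if every unilateral change strictly lowers the payoff of the user making it. Define
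$$M(k)=\max_{n_1+\dots+n_R=k}\frac{k!}{n_1!\cdots n_R!}.$$
The maximum occurs at *balanced* load vectors, whose entries differ by at most one.

**Example 1.** Give every user the payoffs $g_r(n)=1/(Rn+r)$. These values are distinct, and the $k$ largest of them define a balanced load vector. Each of the $M(k)$ profiles with that load vector is a strict NE.

The converse is a Sperner-type statement, which we prove in the manner of Lubell [13].

**Lemma 1.** *The classical game with $k$ users has at most $M(k)$ strict NE.*

*Proof.* Build a random profile one user at a time. If the current loads are $x$, let $u$ be the first unassigned user and let $r$ maximize $g^u_r(x_r+1)$. Assign $r$ to a uniformly random unassigned user.

Let $\sigma$ be a strict NE, with loads $n$, that agrees with the assignment so far. Then $n_r>x_r$. Otherwise $\sigma_u=s$ for some $s\ne r$, and
$$g^u_s(n_s)\le g^u_s(x_s+1)\le g^u_r(x_r+1)=g^u_r(n_r+1),$$
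contrary to strictness. The step therefore preserves agreement with probability $(n_r-x_r)/(k-\sum_s x_s)$. By induction, the process outputs $\sigma$ with probability $\prod_r n_r!/k!\ge1/M(k)$. ∎

### B. The Growth Rate per User

Let $\mu_k=k^{-1}\log M(k)$. Stirling's formula gives
$$\mu_k=\log R-\frac{(R-1)\log k}{2k}+O(1/k).\tag{1}$$
Since $M(k)/M(k-1)=k/\lceil k/R\rceil$, for large $k$ we have
$$\mu_k-\mu_{k-1}=\frac1k\Big(\log\frac{k}{\lceil k/R\rceil}-\mu_{k-1}\Big)\ge\frac{\log k}{4k(k-1)}.$$
Summing, for all large $k$ and all $K\ge k$,
$$\mu_K-\mu_k\ge\frac{\log k}{4k}\Big(1-\frac kK\Big).\tag{2}$$

## III. Problem Formulation

A CG-RR has users $1,\dots,N$ and an undirected interference graph. The *interference set* $N_i$ consists of $i$ and its neighbors. We write $k_i=|N_i|$ and assume $k_i\le K$ for all $i$.

For a profile $\sigma\in\{1,\dots,R\}^N$, let $n^i_r$ be the number of members of $N_i$ using $r$. The payoff of $i$ is $g^i_{\sigma_i}(n^i_{\sigma_i})$, where each $g^i_r$ is non-increasing. Let $\mathcal E$ be the set of strict NE, that is, of profiles with
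$$g^i_{\sigma_i}(n^i_{\sigma_i})>g^i_s(n^i_s+1)\qquad\text{for all } i\text{ and all }s\ne\sigma_i.$$
If no user has a tie between two different resources, every pure NE is strict. Some restriction on ties is necessary, since a common constant payoff makes all $R^N$ profiles equilibria.

The model is closed under freezing users. If the choices of a set $F$ are fixed, the other users play a CG-RR on the induced subgraph, with the arguments of their payoffs shifted. A strict NE with those choices on $F$ restricts to a strict NE of this smaller game.

**Definition 1 (Quotas).** A *slot* of user $i$ is a pair $(r,m)$ with $1\le m\le k_i$. Rank the slots by decreasing $g^i_r(m)$, breaking ties so that $(r,m)$ precedes $(r,m+1)$. Given a load vector $x$ with total $|x|<k_i$, delete the slots $(r,m)$ with $m\le x_r$ and take the best $k_i-|x|$ remaining slots. Let $t^i_r(x)$ be the number of these that belong to $r$. The *quota* of $i$ on $r$ is $T^i_r=t^i_r(0)$. Thus $\sum_rT^i_r=k_i$.

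**Lemma 2 (Quota inequality).** *Let $\sigma\in\mathcal E$ and $\sigma_i=r$. If $x$ is the load vector of a subset of $N_i\setminus\{i\}$, then $t^i_r(x)\ge n^i_r-x_r$. In particular, $n^i_r\le T^i_r$.*

*Proof.* There are $k_i$ slots $(s,m)$ with $m\le n^i_s$. They include the $|x|$ deleted slots. By strictness, they also include every slot ranked at or above $(r,n^i_r)$. So at most $k_i-|x|$ undeleted slots are ranked at or above $(r,n^i_r)$, and these include $(r,x_r+1),\dots,(r,n^i_r)$. ∎

We call $i$ *tight* in $\sigma$ if $n^i_{\sigma_i}=T^i_{\sigma_i}$.

## IV. Extremality of Disjoint Cliques

### A. Predicting a User's Choice

Assume $\mathcal E\ne\emptyset$ and choose $\sigma$ uniformly from $\mathcal E$. Independently, give the users i.i.d. uniform arrival times in $[0,1]$. A *prediction* for $i$ is a nonnegative vector $q_i$, indexed by the resources and of total at most one. It may depend on the arrival times and on the choices of the users arriving before $i$.

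For fixed arrival times, the products $\prod_iq_i(\sigma_i)$ sum to at most one over $\mathcal E$. Jensen's inequality then gives
$$\log|\mathcal E|\le\sum_i\mathbb E[-\log q_i(\sigma_i)].\tag{3}$$

Fix $i$, put $k=k_i$, and drop the superscript $i$. A user is *waiting* if it does not arrive before $i$; in particular, $i$ is waiting. Let $h$ be the number of waiting members of $N_i$, and let $x$ be the load vector of the other members. Then $h$ is uniform on $\{1,\dots,k\}$.

If we mark $m$ members of $N_i$, including $i$, the number of marked waiting users is uniform on $\{1,\dots,m\}$. We denote this number by $1+Z(m)$. Given $h$, the variable $Z(m)$ is hypergeometric, with $h-1$ draws from $k-1$ items of which $m-1$ are marked.

Let $\tau_r=T_r/k$, and put
$$\epsilon_h=\frac{k-h}{h(k-1)},\qquad \beta_r=R(1-\tau_r)\Big(1-\frac{R\tau_r}2\Big),\qquad d=\sum_r\Big(\tau_r-\frac1R\Big)^2.$$
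The average of the $\beta_r$ is $\bar\beta=(R-1)/2+Rd/2$. We use two predictions, separated by a cutoff $L\ge2$.

*Prediction for $h\le L$.* Call a resource $s$ *blocked* if some $v\in N_i$ has arrived with $\sigma_v=s$, and $T^v_s$ members of $N_v$ using $s$ have already arrived. Since $i\in N_v$, Lemma 2 shows that $\sigma_i$ is never blocked. Let $q_i$ be the probability vector proportional to $t_r(x)$ on the unblocked resources.

*Prediction for $h>L$.* Put
$$z_r=R\Big(\frac{T_r-x_r}h-\tau_r\Big)+(\bar\beta-\beta_r)\epsilon_h,\qquad q_i(r)=\frac{1+[z_r]}R,$$
where $[z]$ is the point of $[-\frac12,\frac1{2R}]$ nearest to $z$. The $z_r$ sum to zero. If all are at least $-\frac12$, then $[z_r]\le z_r$ for every $r$. Otherwise $\sum_r[z_r]\le-\frac12+\frac{R-1}{2R}<0$. In both cases $q_i$ has total at most one.

When $h=2$, let $j$ be the other waiting member of $N_i$. Let $\mathcal S_i$ be the event that $\sigma_j\ne\sigma_i$ and yet $q_i(\sigma_i)=1$.

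**Lemma 3 (Prediction inequality).** *For every $\eta>0$ there is an $L$ such that, if $k$ is large enough in terms of $R$ and $\eta$, every fixed $\sigma\in\mathcal E$ satisfies*
$$k\,\mathbb E[-\log q_i(\sigma_i)]\le\log M(k)+\eta-\mathbf 1\{i\text{ not tight}\}\log k-(\log2)\Pr(\mathcal S_i\mid h=2).$$

*Proof.* Let $r=\sigma_i$ and $c_h=\mathbb E[-\log q_i(r)\mid h]$. The left side is $\sum_{h=1}^kc_h$. All expectations below are conditional on $h$.

Put $Y(m)=(1+Z(m))/h-m/k$. With $\tau=m/k$, the hypergeometric mean and variance, and Hoeffding's inequality for sampling without replacement [14], give
$$\mathbb EY=(1-\tau)\epsilon_h,\qquad \mathbb EY^2=\tau(1-\tau)\epsilon_h+O(h^{-2}),\qquad \mathbb E|Y|^3=O(h^{-3/2}).\tag{4}$$

*A benchmark.* Take a balanced vector $(m_s)$ with total $k$, and define
$$B_h=\sum_s\frac{m_s}k\,\mathbb E\log\frac h{1+Z(m_s)}\ \ge 0.$$
The uniformity of $h$ and of $1+Z(m_s)$ gives $\sum_hB_h=\log k!-\sum_s\log m_s!=\log M(k)$.

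Write $(1+Z(m_s))/h=(1+z)/R$, where $z=RY(m_s)+Rm_s/k-1$. Average over $s$ with weights $m_s/k=1/R+O(1/k)$. The term $Rm_s/k-1$ averages to $O(k^{-2})$, so by (4) both $z$ and $z^2$ have mean $(R-1)\epsilon_h+O(h^{-2})$. Since $-\log(1+z)\ge-z+z^2/2-z^3/3$, we get
$$B_h\ge\log R-\frac{R-1}2\epsilon_h-O(h^{-3/2}).\tag{5}$$

*The terms with $h>L$.* If $i$ is tight, then $(T_r-x_r)/h-\tau_r=Y(T_r)$.

If $i$ is not tight, mark $T_r-1$ members of $N_i$, including all those using $r$. Then
$$(T_r-x_r)/h-\tau_r\ge Y(T_r-1)+1/h-1/k.$$
The right side has mean $(2-\tau_r)\epsilon_h$. Its second and third moments satisfy the estimates in (4) with $\tau=\tau_r$.

The function $\log(1+[z])$ is non-decreasing, and it is at least $z-z^2/2-O(|z|^3)$ on the whole real line. Using $\beta_r=R(1-\tau_r)-R^2\tau_r(1-\tau_r)/2$, we obtain in both cases
$$\mathbb E\log(1+[z_r])\ge\big(\bar\beta+R\,\mathbf 1\{i\text{ not tight}\}\big)\epsilon_h-O(h^{-3/2}).$$
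Together with (5), this gives
$$c_h\le B_h-\gamma\epsilon_h+O(h^{-3/2}),\qquad\text{where }\gamma=Rd/2+R\,\mathbf 1\{i\text{ not tight}\}.$$

*The terms with $h\le L$.* By Lemma 2, $q_i(r)\ge(1+Z(n_r))/h$. Hence
$$c_h\le c'_h:=\mathbb E\log\frac h{1+Z(n_r)}\le\log L.$$
On $\mathcal S_i$ this estimate charges $\log2$, while the true cost is zero. So $c_2\le c_2'-(\log2)\Pr(\mathcal S_i\mid h=2)$.

*Summation.* Since $\sum_{h>L}\epsilon_h=\log k-O_L(1)$, we have
$$\sum_hc_h+(\log2)\Pr(\mathcal S_i\mid h=2)\le\log M(k)+\sum_{h\le L}(c_h'-B_h)-\gamma\big(\log k-O_L(1)\big)+O(L^{-1/2}).$$
Choose $L$ so that the last term is at most $\eta/2$. The sum over $h\le L$ is at most $L\log L$. For large $k$ there are three cases.

1. If $i$ is not tight, then $\gamma\ge2$, which absorbs this sum and leaves the term $-\log k$.
2. If $i$ is tight and $d\ge(\log k)^{-1/2}$, then $\gamma\log k\ge\sqrt{\log k}$, which again absorbs the sum.
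3. Otherwise $n_r/k=\tau_r$ tends uniformly to $1/R$. For $h\le L$, the laws of $Z(n_r)$ and of every $Z(m_s)$ tend to $\mathrm{Bin}(h-1,1/R)$. The sum is therefore eventually at most $\eta/2$. ∎

### B. The Exact Bound for Large $K$

**Theorem 1.** *For every $R\ge2$ there is a $K_0(R)$ with the following property. If $K\ge K_0(R)$, every CG-RR with $N$ users, $R$ resources and interference sets of size at most $K$ satisfies*
$$|\mathcal E|\le M(K)^{N/K}.$$
*Equality is possible if and only if $K$ divides $N$, and it requires the interference graph to be a disjoint union of cliques of size $K$.*

*Proof.* Disjoint copies of Example 1 attain the bound. For the rest, fix a large $K$ and use induction on $N$, the case $N=0$ being trivial. We may assume that
$$\text{the theorem holds for fewer than $N$ users, and }\log|\mathcal E|\ge N\mu_K.\tag{6}$$
Claims 1–4 below show that under (6), some component $C$ of the graph is a clique with $K-o(K)$ users. Here and in the claims, $o(\cdot)$ refers to $K\to\infty$, uniformly over all $N$ and all games satisfying (6).

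Lemma 1, the induction hypothesis and (2) then give
$$\log|\mathcal E|\le|C|\mu_{|C|}+(N-|C|)\mu_K\le N\mu_K.$$
Equality requires $|C|=K$, and also equality for the remaining users. ∎

In the claims we assume (6) and take $\sigma$ uniform on $\mathcal E$. The *uniform law* on a set of users is the law in which they choose independently and uniformly. We write $H$ for entropy.

**Claim 1.** *Let $F$ be a nonempty set of users.*

*(a) If $|F|=o(K/\log K)$, the law of $\sigma_F$ is within $o(1)$ of the uniform law in total variation.*

*(b) If an event $\mathcal A$ depends only on $\sigma_F$ and has probability at most $\theta<1$ under the uniform law, then*
$$\Pr(\mathcal A)\le\frac{O(|F|K^{-1}\log K)+\log2}{\log(1/\theta)}.$$

*Moreover, every user has $k_i=\Omega(K/\log K)$.*

*Proof.* Freezing $F$ and using (6) gives
$$N\mu_K\le H(\sigma)\le H(\sigma_F)+(N-|F|)\mu_K.$$
By (1), the relative entropy of $\sigma_F$ with respect to the uniform law is therefore
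$$D(F)=|F|\log R-H(\sigma_F)=O(|F|K^{-1}\log K).$$
Part (a) follows from Pinsker's inequality. Part (b) follows from $D(F)\ge\Pr(\mathcal A)\log(1/\theta)-\log2$. Finally, $\sigma_i$ is determined by the choices of its neighbors, so $D(N_i)\ge\log R$. ∎

Let $p_i$ be the probability that $i$ is not tight. Call $i$ *good* if $p_i\le\rho$, where $\rho=R^{-R-1}/8$.

**Claim 2.** *There is a constant $\delta>0$, depending only on $R$, such that for large $K$ the following holds. If $v$ and $w$ are adjacent good users and $|N_v\triangle N_w|\le\delta K$, then $N_v=N_w$ and $T^v=T^w$.*

*Proof.* Let $S=N_v\triangle N_w$ and $m=|S|$. Note that $v,w\notin S$. Fix a resource $r$ and consider the events
$$\mathcal A=\{n^v_r-n^w_r=T^v_r-T^w_r\},\qquad\mathcal B=\{\sigma_v=\sigma_w=r\}.$$
The event $\mathcal A$ depends only on $\sigma_S$, and $\Pr(\mathcal B)=R^{-2}+o(1)$ by Claim 1(a). On $\mathcal B\setminus\mathcal A$ one of $v,w$ is not tight, so
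$$\Pr(\mathcal B\setminus\mathcal A)\le2\rho\le R^{-3}/4.\tag{7}$$

Suppose $m\ge1$. Under the uniform law, $n^v_r-n^w_r$ is a signed sum of $m$ independent Bernoulli$(1/R)$ variables. So $\mathcal A$ has uniform probability at most $1-1/R$, and also at most $O(m^{-1/2})$.

Let $m_0$ be a large constant. For $m_0\le m\le\delta K$, Claim 1(b) and the monotonicity of $m/\log m$ give
$$\Pr(\mathcal A)=O\Big(\frac{m\log K}{K\log m}+\frac1{\log m}\Big)=O\Big(\delta+\frac1{\log m_0}\Big).$$
Choose $\delta$ and $m_0$ so that this is at most $R^{-2}/4$. Then (7) fails.

For $1\le m<m_0$, Claim 1(a) applied to $S\cup\{v,w\}$ gives $\Pr(\mathcal B\setminus\mathcal A)\ge R^{-3}-o(1)$, and (7) fails again.

Hence $m=0$. The event $\mathcal A$ is now deterministic, and (7) forces it to hold. Thus $T^v_r=T^w_r$. ∎

**Claim 3.** *There is a good user $i$ with the following properties:*

1. *$k_i=K-o(K/\log K)$;*
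2. *all but $o(K/\log K)$ members of $N_i$ are good;*
3. *there are only $o(K^2)$ pairs $(v,j)$ with $v\in N_i$ good and $j\in N_i\setminus N_v$.*

*Proof.* Say that a neighbor $j$ is *separated* from $i$ if at least $R$ good users $v\in N_i$ have $j\notin N_v$. Let $f_i$ be the fraction of the neighbors of $i$ that are separated from it. We first show that, averaged over $\sigma$,
$$\Pr(\mathcal S_i\mid h=2)\ge f_iR^{-R}/40\qquad\text{whenever }k_i>K/2.\tag{8}$$

Given $h=2$, the other waiting user $j$ is a uniformly random neighbor of $i$. Condition on $j$, and suppose it is separated. Choose distinct witnesses $v_1,\dots,v_R$; these differ from both $i$ and $j$. By Claim 1(a), with probability at least $R^{-R}/2-R\rho-o(1)\ge R^{-R}/4$, we have $\sigma_i\ne\sigma_j$, and every $v_s$ uses resource $s$ and is tight. Fix such a $\sigma$.

The vector $t(x)$ is now determined. It has total two, with at least one unit on $\sigma_i$. If both units are on $\sigma_i$, then $\mathcal S_i$ occurs. Otherwise the second unit is on some $s\ne\sigma_i$. If all of $N_{v_s}\setminus\{i\}$ arrives before $i$, then $s$ is blocked and $\mathcal S_i$ again occurs.

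Since $j\notin N_{v_s}$, this last event only requires the $a\le K$ users of $N_{v_s}\setminus N_i$ to precede $i$. The user $i$ is next to last in $N_i$, so the conditional probability is
$$\prod_{b=0}^{a-1}\frac{k_i-1+b}{k_i+1+b}=\frac{k_i(k_i-1)}{(k_i+a)(k_i+a-1)}\ge\frac1{10}.$$
This proves (8).

Now put
$$X_i=p_i\log K+(1-k_i/K)\log K+f_i,$$
and fix $0<\eta\le1$. By Claim 1, for large $K$, Lemma 3 and (2) apply to every user, and $\log k_i\ge\frac12\log K$. Combining them with (8) gives
$$\mathbb E[-\log q_i(\sigma_i)]-\mu_K\le\frac{\eta-cX_i}{k_i},$$
where $c>0$ depends only on $R$. When $k_i\le K/2$ we do not need (8), because the middle term of $X_i$ dominates $f_i$.

The right side is at most $(2\eta-cX_i/2)/K$. This is immediate if $k_i>K/2$. If $k_i\le K/2$, it follows from $\eta\le cX_i/2$. Summing over $i$ and using (3) and (6), we obtain $\sum_iX_i\le4\eta N/c$. As $\eta$ was arbitrary, $\sum_iX_i=o(N)$.

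Each user lies in at most $K$ interference sets, so some $i$ satisfies
$$X_i+\frac{\log K}K\sum_{v\in N_i}p_v=o(1).$$
This user is good and has properties 1 and 2. The number of pairs in property 3 is at most $f_iK^2+RK=o(K^2)$. ∎

**Claim 4.** *Let $i$ be as in Claim 3 and put $C=N_i$. Then $N_u=C$ for every $u\in C$. Thus $C$ is a clique and a component.*

*Proof.* We first treat the good users. By Claim 3, all but $o(K)$ members $v$ of $C$ are good and satisfy $|C\setminus N_v|\le\delta K/3$. Since $|N_v|\le K$ and $|C|=K-o(K)$, they satisfy $|N_v\triangle C|\le\delta K$. Claim 2 gives $N_v=C$ for these users.

By symmetry, every $u\in C$ has all these users in $N_u$, so $|N_u\triangle C|=o(K)$. A second application of Claim 2 shows that *every* good member of $C$ has interference set $C$ and quota vector $T=T^i$.

Let $W$ be the set of good members of $C$. Then $|W|=K-o(K/\log K)$, and $W\subseteq N_u$ for every $u\in C$. Hence
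$$|N_u\triangle C|=o(K/\log K)\qquad\text{for all }u\in C.\tag{9}$$

Apply Claim 1(a) to $\lfloor\sqrt K\rfloor$ members of $W$. With probability $1-o(1)$, every resource is used in $W$. On this event, Lemma 2 bounds the load of each resource $r$ on $C$ by $T_r$. The loads and the quotas both total $|C|$, so the load vector of $C$ is exactly $T$.

Suppose now that $S=N_u\triangle C$ is nonempty for some $u\in C$. Note that $u\notin S$. Define
$$e_r=T_r-T^u_r+|\{y\in N_u\setminus C:\sigma_y=r\}|-|\{y\in C\setminus N_u:\sigma_y=r\}|.$$
The vector $e$ depends only on $\sigma_S$, and its entries sum to zero. When the load vector of $C$ is $T$, we have $e_r=n^u_r-T^u_r$. So Lemma 2 gives $\Pr(e_{\sigma_u}>0)=o(1)$.

Now consider the uniform law on $S\cup\{u\}$. Given the choices of all but one member of $S$, at most one choice of that member makes $e=0$. So $e\neq0$ with probability at least $1/2$. A nonzero $e$ has a positive entry, and $\sigma_u$ is independent of $e$. Therefore $e_{\sigma_u}>0$ with probability at least $1/(2R)$. By (9), this contradicts Claim 1(a). ∎

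## V. Sufficient Conditions on Resources and Payoffs

In this section we prove the inequality of Theorem 1 in three cases where $K$ need not be large. The last two concern the classes for which [1] establishes the finite improvement property on all graphs. Each proof applies (3) with a different prediction.

**Theorem 2.** *Every CG-RR satisfies $|\mathcal E|\le\prod_i(k_i!)^{1/k_i}$. In particular, if $K\le R$, then $|\mathcal E|\le M(K)^{N/K}$.*

*Proof.* Take $q_i(r)=t_r(x)/h$. Lemma 2 gives $q_i(\sigma_i)\ge1/h$, and $\mathbb E\log h=k_i^{-1}\log k_i!$. For the second statement, $(k!)^{1/k}$ is increasing in $k$, and $M(K)=K!$ when $K\le R$. ∎

**Theorem 3.** *If $R=2$ and $K$ is even, then $|\mathcal E|\le\binom K{K/2}^{N/K}$.*

*Proof.* For real $y>0$, let
$$\Phi(y)=\frac1{2y}\log\frac{\Gamma(2y+1)}{\Gamma(y+1)^2}=\int_0^1\!\!\int_0^1\frac{1-z^{2\theta y}}{1+z}\,dz\,d\theta.$$
The second form follows from the digamma identity $\psi(2y+1)-\psi(y+1)=\int_0^1(1-z^{2y})/(1+z)\,dz$. It shows that $\Phi$ is increasing and concave.

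Fix $i$, with quotas $(a,b)$, and let $\pi=\Pr(\sigma_i=1)$. If $\pi\in\{0,1\}$, we can predict $\sigma_i$ at no cost. Otherwise $a,b\ge1$. Put $w_1=\pi/a$ and $w_2=(1-\pi)/b$, and take $q_i(r)$ proportional to $w_r(T_r-x_r)^+$.

Moving a neighbor onto resource $\sigma_i$ cannot increase $q_i(\sigma_i)$. By Lemma 2, we may therefore bound the cost by assuming that the loads on $N_i$ are exactly $(a,b)$.

If $i$ arrives at time $1-\theta$, each neighbor is waiting independently with probability $\theta$. Let $A\sim\mathrm{Bin}(a,\theta)$ and $B\sim\mathrm{Bin}(b,\theta)$ be independent. The identity $\mathbb E[A\,\varphi(A)]=a\theta\,\mathbb E\varphi(1+\mathrm{Bin}(a-1,\theta))$, and its analogue for $B$, bound the expected cost by
$$J=\int_0^1\mathbb E\,\Psi(w_1A,w_2B)\,\frac{d\theta}\theta,$$
where
$$\Psi(y,z)=y\log\frac{y+z}y+z\log\frac{y+z}z=\int_0^\infty(1-e^{-uy})(1-e^{-uz})\frac{du}{u^2}.$$
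The two forms of $\Psi$ agree because both vanish on the axes and have mixed derivative $1/(y+z)$.

Let $F_a(u,\theta)=1-(1-\theta+\theta e^{-u})^a$, and let $I_a=\iint F_a^2\,u^{-2}\theta^{-1}\,du\,d\theta$. By the Cauchy–Schwarz inequality and a change of scale,
$$J=\iint F_a(w_1u,\theta)\,F_b(w_2u,\theta)\,\frac{du\,d\theta}{u^2\theta}\le\sqrt{w_1w_2I_aI_b}.$$

To evaluate $I_a$, take $b=a$ and $\pi=1/2$. Then $J=I_a/(2a)$. In this case the prediction of the true resource is $(1+Z(a))/h$, so also $J=\log((2a)!)/(2a)-\log(a!)/a=\Phi(a)$. Hence $I_a=2a\Phi(a)$.

In general, therefore,
$$J\le2\sqrt{\pi(1-\pi)\Phi(a)\Phi(b)}\le\frac{\Phi(a)+\Phi(b)}2\le\Phi(K/2)=\mu_K.\qquad∎$$

**Theorem 4.** *Suppose each user has the same payoff function on all resources, and $R$ divides $K$. Then $|\mathcal E|\le M(K)^{N/K}$.*

*Proof.* Write $K=RT$ and fix $i$. Add $K-k_i$ fictitious neighbors, which use no resource but have independent arrival times. Include them when counting $h$. Define $\lambda$ by $\sum_s(\lambda-x_s)^+=h$, and take $q_i(s)=(\lambda-x_s)^+/h$.

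Let $\sigma_i=r$ and $m=n^i_r$. Strictness gives $n^i_s\ge m$ for every $s$, so $m\le T$. Choose a *core* of $m$ members of $N_i$ on each resource. Split the other $R(T-m)$ real or fictitious neighbors into $R$ groups of size $T-m$. Let $U_1,\dots,U_R$ count the waiting members of these groups, and let $\bar U$ be their average.

Each $x_s$ is at least the number of core users of $s$ that have arrived. Hence $\sum_s(m+\bar U-x_s)^+\le h$, and so $\lambda\ge m+\bar U$. By concavity,
$$\log(\lambda-x_r)\ge\frac1R\sum_{a=1}^R\log(m-x_r+U_a).$$
Each $m-x_r+U_a$ counts the waiting members of a set of $T$ users containing $i$, so it is uniform on $\{1,\dots,T\}$. The expected cost is thus at most $K^{-1}\log K!-T^{-1}\log T!=\mu_K$. ∎

All three bounds are attained by disjoint cliques when $K$ divides $N$. For Theorem 4, any strictly decreasing payoff function will do. As an example, a cubic graph on $N$ nodes has at most $6^{N/4}$ two-colorings in which every node disagrees with most of its neighbors.

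## VI. Conclusion

We have determined the largest number of strict equilibria of a CG-RR with symmetric interference and a fixed number of resources, when the bound $K$ on the interference sets is large and divides the number of users. The maximum is reached only when the network splits into isolated classical congestion games of size $K$. The same upper bound holds without a largeness assumption in the three cases of Section V.

We have not estimated $K_0(R)$, and we do not know whether any threshold is needed. Theorem 1 also uses the symmetry of interference, and the corresponding question for directed interference graphs remains open.
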